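\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\square$\medskip}
\newcommand{\step}[1]{\smallskip\noindent\emph{Step} #1.}
\newcommand{\T}{\mathscr{T}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zad}{\mathbb{Z}_{\mathrm{ad}}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\viol}{viol}

\title{A complexity threshold for the optimal control of the integral fractional Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
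\maketitle

\begin{abstract}
We study the cost of solving the box-constrained linear-quadratic control problem for the integral fractional Laplacian $(-\Delta)^s$, $0<s<1$, discretized with piecewise linear states and piecewise constant controls on $N$ elements of maximal diameter $h$. The answer changes when the regularization parameter $\alpha$ crosses $h^{4s}$. For $\alpha\le h^{4s+\delta}$, $\delta>0$, on uniformly refined meshes of any polygon, suitable source terms make the discrete problem encode batches of dense linear programs, and solving it to an algebraically small tolerance is P-hard. For $\alpha\ge h^{4s}$, on shape regular and at most algebraically graded meshes of a Lipschitz polytope in any dimension, it can be solved to accuracy $\eps$ in $N\,\mathrm{polylog}(N/\eps)$ expected arithmetic operations. With quasi-polynomially many processors it can also be solved in polylogarithmic parallel time. For $s<1/2$ one randomized iteration achieves both the operation count and the parallel time. It takes $O(\log(1/\eps))$ steps, each made of a state solve, an adjoint solve and $O(N\log N)$ further operations. In two dimensions the exponent $4s$ is therefore optimal for parallel time, unless every problem in P can be solved in polylogarithmic parallel time.
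\end{abstract}

\noindent\textbf{\textsf{AMS}} 35R11, 49M25, 65K10, 65N30, 65Y20, 68Q17.

\section{Introduction}
Fractional powers of the Laplacian describe diffusion driven by long jumps, and their discretization leads to dense matrices. For linear equations this obstacle is well understood. Panel clustering and multilevel iterations solve a system with $N$ unknowns at a cost that exceeds $N$ only by logarithmic factors \cite{AG}.

Less is known when the equation is the constraint of an optimization problem. To reproduce a given state with a bounded source, one wants the regularization parameter $\alpha$ to be small. The problem is then ill conditioned, and the unknown set on which the bounds are active can have any shape. We ask how small $\alpha$ can be before the control problem becomes essentially harder than its state equation.

D'Elia, Glusa and Ot\'arola \cite{DGO} derived error estimates for this problem with piecewise linear states and piecewise constant controls. In two dimensions, and for $\alpha=10^{-1}$, they observed solution times proportional to $N(\log N)^4$. Mesh independent iteration counts are to be expected for fixed $\alpha$: the accelerated projected gradient method needs $O(\alpha^{-1/2}\log(1/\eps))$ steps, and semismooth Newton methods are locally mesh independent \cite{HU}. For second order equations without control bounds, there are solvers that are robust in $\alpha$ \cite{PW,SSZ}. With bounds, there is a large literature on multigrid methods \cite{BK,DS} and on preconditioners for Newton systems \cite{HH,HS,PST,SU}. The estimates that we know from this literature either deteriorate as $\alpha\to0$ or concern a single linearized system. A multigrid preconditioner for the spectral fractional Laplacian is studied in \cite{ADG}.

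In this work we answer the question for the fully discrete scheme of \cite{DGO}. Let $\Omega\subset\R^n$ be a Lipschitz polytope, $s\in(0,1)$, $\alpha\ge0$ and $a<b$. The continuous problem is to minimize
\begin{equation}\label{eq:cost}
\tfrac12\|u-u_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|z\|_{L^2(\Omega)}^2
\end{equation}
subject to
\begin{equation}\label{eq:state}
(-\Delta)^su=f+z\ \text{ in }\Omega,\qquad u=0\ \text{ in }\R^n\setminus\Omega,\qquad a\le z\le b .
\end{equation}
We discretize on $N$ elements of maximal diameter $h$ and seek a discrete control whose cost is within $\eps^2$ of the discrete minimum. We count operations in exact real arithmetic, and regard the load vectors and the near-field stiffness entries as input. Our results are the following.

\begin{itemize}
\item \emph{Below the threshold.} Let $n=2$, let the meshes be uniform refinements of an arbitrary initial mesh, and let $\alpha\le\eps^2=h^{4s+\delta}$ with $\delta>0$. By the choice of $f$ alone, the discrete problem encodes batches of dense systems of linear inequalities with entries $0,\pm1$, using a bounded number of elements per entry (Theorem~\ref{thm:encode}). A nearly linear solver would solve large batches of such systems in nearly the time needed to read them. Moreover, the problem is P-hard. Hence no active set or interior point method converges in polylogarithmically many steps for all data, even with exact linear solves, unless all of P can be solved in polylogarithmic parallel time.

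\item \emph{Above the threshold.} Let $n\ge1$ and $\alpha+\eps^2\ge h^{4s}$. Let the mesh be shape regular, with smallest diameter bounded below by a power of $1/N$. Then the problem is solved in $N\,\mathrm{polylog}(N/\eps)$ expected operations. A second algorithm, with quasi-polynomially many processors, takes polylogarithmic parallel time (Theorem~\ref{thm:all}). Nothing is assumed about the active set, and no elliptic regularity is used.

\item \emph{Orders below one half.} Under the same assumptions and for $s<1/2$, an explicit randomized iteration needs $O(\log(1/\eps))$ state and adjoint solves and $O(N\log N)$ further operations per step. It achieves nearly linear work and polylogarithmic parallel time together (Theorem~\ref{thm:small}).
\end{itemize}

For the Laplacian, the relation $\alpha=h^4$ is known to balance the regularization and discretization errors \cite{LLSY}. Here its fractional counterpart appears as a boundary of computational complexity.

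Several ideas are borrowed. Linear programming is P-hard \cite{DLR}, and various structured problems are known to be as hard as general linear programs or linear systems \cite{Itai,KZ,PrW}. In our reduction the mesh and all matrices are prescribed, and only the source term is free. Proximal steps in a tree-like metric were used by Chen, Peng and Wang \cite{CPW} for graph Laplacians, a class that does not contain our reduced Hessian. Overlapping trees were introduced in statistical estimation by Irving, Fieguth and Willsky \cite{IFW}. We combine them with quadratic partitions of unity, as in the IMS localization formula \cite{Simon}. The sequential algorithm for general $s$ calls the solver of Dong, Lee and Ye \cite{DLY} for programs of small treewidth. The algorithm for $s<1/2$ uses random dyadic grids \cite{GJ} and dynamic programming with piecewise linear functions, as in \cite{KPR}.

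Section~\ref{sec:notation} fixes the notation and the model of computation. Section~\ref{sec:below} treats the problem below the threshold, and section~\ref{sec:above} the problem above it. Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and preliminaries}\label{sec:notation}
We normalize the problem so that $\Omega\subset(0,1)^n$ is a connected Lipschitz polytope, $-1\le a<b\le1$, $\|f\|\le1$ and $\|u_d\|\le1$. We take $\alpha\in[0,1]$ and $\eps\in(0,1/2)$. Here $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and the inner product of $L^2$. Constants hidden in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $n$, $s$, $\Omega$ and the regularity of the mesh. The letter $p$ denotes an exponent that depends only on $n$ and $s$ and may change from line to line.

\subsection{The state equation}
With the unitary Fourier transform $\mathcal F$, set $\|v\|_t=\|\,|\xi|^t\mathcal Fv\|$. Then
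\begin{equation}\label{eq:interp}
\|v\|_t\le\|v\|^{1-t}\|\nabla v\|^t,\qquad 0\le t\le1 .
\end{equation}
Let $\widetilde H^t(\Omega)$ consist of the functions in $H^t(\R^n)$ that vanish outside $\Omega$. The form
\[
\cA(v,w)=\frac{C(n,s)}2\iint_{\R^n\times\R^n}\frac{(v(x)-v(y))(w(x)-w(y))}{|x-y|^{n+2s}}\,dx\,dy
\]
is normalized by $\cA(v,v)=\|v\|_s^2$. For $g\in L^2(\Omega)$, the function $\bS g\in\widetilde H^s(\Omega)$ solves $\cA(\bS g,v)=(g,v)$ for all $v\in\widetilde H^s(\Omega)$.

\subsection{The fully discrete problem}
Let $\T$ be a conforming, shape regular simplicial mesh of $\Omega$ in which elements that touch have comparable diameters. It has $N$ elements $T$, with barycenters $x_T$ and diameters $h_T$. We set $h=\max h_T$ and $\underline h=\min h_T$. The hat function of the vertex $x_i$ is $\varphi_i$, and its support $\omega_i$ has diameter $h_i$. We have
\begin{equation}\label{eq:dist}
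\mathrm{dist}(T,T')\gtrsim h_T\qquad\text{if }T\cap T'=\emptyset .
\end{equation}
Indeed, the sum of the hat functions of the vertices of $T$ equals $1$ on $T$, vanishes on $T'$, and has Lipschitz constant $\lesssim h_T^{-1}$ on $\overline\Omega$.

Let $\V$ be the space of continuous piecewise linear functions that vanish outside $\Omega$. Let $\W$ be the space of piecewise constants, and $\Zad=\{z\in\W:a\le z\le b\}$. Denote by $\bS_\T g\in\V$ the Galerkin approximation of $\bS g$. The scheme of \cite[section 4.3]{DGO} for \eqref{eq:cost}--\eqref{eq:state} reads
\begin{equation}\label{eq:discrete}
\bar j=\min_{z\in\Zad}j(z),\qquad j(z)=\tfrac12\|\bS_\T(f+z)-u_d\|^2+\tfrac\alpha2\|z\|^2 .
\end{equation}

\begin{definition}[$\eps$-solution]
A control $z\in\Zad$ is an $\eps$-solution if $j(z)\le\bar j+\eps^2$.
\end{definition}
If $\bar z$ is a minimizer, an $\eps$-solution satisfies $\|\bS_\T(z-\bar z)\|^2+\alpha\|z-\bar z\|^2\le2\eps^2$. We write
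\begin{equation}\label{eq:kappa}
\kappa=1+\frac{h^{4s}}{\alpha+\eps^2},\qquad \cL=\log\Big(3+\frac1{\underline h\,\eps}\Big).
\end{equation}
Note that $\log N+\log\kappa\lesssim\cL$. For the quasi-uniform and graded meshes of \cite{DGO} we have $\cL\simeq\log(N/\eps)$.

\subsection{The model of computation}
Arithmetic operations, comparisons, elementary functions and random numbers have unit cost. The input consists of the mesh, the load vectors of $f$ and $u_d$, and the $O(N)$ entries $\cA(\varphi_i,\varphi_k)$ with $\omega_i\cap\omega_k\ne\emptyset$; see \cite{AG} for their quadrature. We need panel clustering in the following form.

\begin{lemma}[panel clustering]\label{lem:panel}
Let $\tau\in(0,1)$ with $\log(1/\tau)\lesssim\cL$. In $O(N\cL^p)$ operations one can compute matrices $X,Y$, with $O(\cL^p)$ nonzero entries per row, such that $XY^\top$ is symmetric and differs from the stiffness matrix by at most $\tau$ in each entry. Any principal submatrix of $XY^\top$ of size $m$ can thus be applied in $O(m\cL^p)$ operations. Both tasks take parallel time $O(\cL^p)$.
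\end{lemma}
\begin{proof}
Consider the pairs $(Q,Q')$ of dyadic cubes of equal size that do not touch but whose parents do. The sets $Q\times Q'$ tile the complement of the diagonal, and each $Q$ has $O(1)$ partners. On $Q\times Q'$ the kernel $|x-y|^{-n-2s}$ is analytic, and a polynomial of degree $O(\cL)$ approximates it to the required accuracy. If $\omega_i\cap\omega_k=\emptyset$, then
\[
\cA(\varphi_i,\varphi_k)=-C(n,s)\iint\varphi_i(x)\varphi_k(y)|x-y|^{-n-2s}\,dx\,dy .
\]
By \eqref{eq:dist}, only cubes of side at least $c\max\{h_i,h_k\}$ contribute. In row $i$ we therefore store the polynomial moments of $\varphi_i$ on the cubes of side at least $ch_i$ that meet $\omega_i$. There are $O(1)$ such cubes on each level. We correct the entries with $\omega_i\cap\omega_k\neq\emptyset$ by a sparse matrix and symmetrize.
\end{proof}

\section{The fully discrete problem below the threshold}\label{sec:below}
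In this section $n=2$, $a=0$, $b=1$ and $u_d=0$. The mesh is a uniform refinement of a fixed mesh $\T_0$: at each step, every triangle is split into four through its edge midpoints. Constants may depend on $\T_0$.

\subsection{Sources that produce no discrete state}
Inside one triangle of $\T_0$ we choose affine coordinates in which $\T$ contains a square $[0,P]^2$, with $P\simeq h^{-1}\simeq\sqrt N$. Its vertices lie in $\mathbb Z^2$, and its triangles are
\[
\{v,v+e_1,v+e_2\},\ \ \sigma_T=1,\qquad\text{and}\qquad\{v+e_1,v+e_2,v+e_1+e_2\},\ \ \sigma_T=-1 .
\]
Distances in this section refer to the maximum norm in these coordinates. The \emph{color} of a vertex $v$ is $v_1-v_2$ modulo $3$. Every triangle has one vertex of each color. For a function $g$ on triangles and a function $q$ on vertices, set
\[
(Bg)_v=\sum_{T\ni v}g_T,\qquad (Rq)_T=\sigma_T\sum_{v\in T}q_v ,
\]
where $Bg$ is defined at the vertices interior to the square. Triangles that share an edge have opposite signs, so $BR=0$.

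The load $(g,\varphi_v)$ is a fixed multiple, of size $h^2$, of $(Bg)_v$. This has two consequences. First, extending $Rq$ by zero,
\begin{equation}\label{eq:invisible}
\bS_\T Rq=0\quad\text{if $q$ vanishes within distance one of the boundary of the square.}
\end{equation}
Second, test the discrete state equation with $\phi=\sum_v(Bg)_v\varphi_v$. The inverse inequality gives
\[
h^2\sum_v(Bg)_v^2\lesssim\cA(\bS_\T g,\phi)\lesssim h^{-2s}\|\bS_\T g\|\,\|\phi\| .
\]
Since $\|\phi\|^2\lesssim h^2\sum_v(Bg)_v^2$, we obtain
\begin{equation}\label{eq:visible}
\sum_v(Bg)_v^2\lesssim Nh^{-4s}\|\bS_\T g\|^2\qquad\forall g\in\W .
\end{equation}
The next lemma is a stable converse of $BR=0$.

\begin{lemma}[stream function]\label{lem:stream}
Let $\mathcal B\subset[0,P]^2$ be a square with integer corners, let $g\in\W$, and let $\rho$ be the sum of $|(Bg)_v|$ over the vertices interior to $\mathcal B$. There is $q$ with $|g-Rq|\le9\rho$ on $\mathcal B$. It can be computed in linear time, or in logarithmic parallel time.
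\end{lemma}
\begin{proof}
To a step from $T$ to an adjacent triangle $T'$ we assign an increment in $\R^3$, whose entries are indexed by the colors. The entry for the color of the vertex of $T'$ that is not in $T$ is $\sigma_{T'}g_{T'}-\sigma_Tg_T$. The other two entries are zero. Around an interior vertex $v$, the six increments add up to a vector with entries $0$, $(Bg)_v$ and $-(Bg)_v$. Hence the increments along any simple cycle of triangles add up to a vector with entries of modulus at most $\rho$.

Choose a triangle $T$ and a vector $\mathbf q_T$ whose entries add up to $\sigma_Tg_T$. Sum the increments along a spanning tree of the adjacency graph. This gives, for every $T$, a vector $\mathbf q_T$ whose entries add up to $\sigma_Tg_T$. For adjacent triangles, the entries that belong to a shared vertex differ by at most $\rho$. Let $q_v$ be the entry of the color of $v$ in $\mathbf q_T$, for one $T\ni v$. Two triangles that contain $v$ are at most three steps apart, and the bound follows.
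\end{proof}

\subsection{Encoding of linear inequalities}
A \emph{system of size $d$} is a pair $(G,c)$, where $G\in\{-1,0,1\}^{d\times d}$ has no zero row and $c\in[-d,d]^d$. It is \emph{solvable} if $Gx\le c$ for some $x\in[-1,1]^d$. The violation of $x\in\R^d$ is $\viol(x)=\max_i(Gx-c)_i^+$.

Rectangular systems are brought to this form by repeating rows or adding zero columns. Coefficients in $[-1,1]$ with $k$ binary digits increase the size by a factor $O(k)$. One introduces the successive halves of each variable through equations $x=x'+x''$, $x'=x''$.

\begin{theorem}[encoding]\label{thm:encode}
Let $s\in(0,1)$, let $M$ be a perfect square, and let $M$ systems of size $d$ be given. There are a uniform refinement $\T$ of $\T_0$ with $N\simeq Md^2$ and a function $f\in\W$ with $|f|\le1$ such that, for every $\alpha$:
\begin{itemize}
\item[(i)] if all the systems are solvable, then $\bar j\le\alpha/2$;
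\item[(ii)] every $z\in\Zad$ determines vectors $x^1,\dots,x^M$ whose violations in the respective systems satisfy
\begin{equation}\label{eq:decode}
\frac1M\sum_{m=1}^M\viol(x^m)^2\lesssim d^{10}h^{-4s}j(z).
\end{equation}
\end{itemize}
Both $f$ and the vectors $x^m$ can be computed in $O(N)$ operations, or in logarithmic parallel time.
\end{theorem}
\begin{proof}
We proceed in five steps. Let $L$ be an even absolute constant, fixed in Step 2. Each system receives its own square of side $(2d+3)L$, with corners in $L\mathbb Z^2$, which we call a board. We take the first refinement for which $M$ boards fit into $[0,P]^2$.

\step{1} We draw colored curves, called wires, on the board of $(G,c)$. In units of $L$, and after a translation, the board is $[-1,2d+2]^2$.

The wires of color $0$ are the vertical segments $\{k\}\times[0,2d+1]$, $1\le k\le2d$. Row $i$ of $G$ is represented by the boundary of the rectangle $[0,2d+1]\times[2i-1,2i]$. On this boundary, the wires of color $2$ are
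\[
[2l-1,2l]\times\{2i-1\}\ \text{ if }G_{il}=1,\qquad [2l-1,2l]\times\{2i\}\ \text{ if }G_{il}=-1 .
\]
The wires of color $1$ are the closures of the remaining arcs. Distinct wires share no segment, and wires of the same color are disjoint. Each endpoint of a wire of color $2$ lies on one wire of each color.

\step{2} We realize the wires in the mesh. Call a vertex \emph{even} if it lies in $2\mathbb Z^2$, and \emph{odd} otherwise. An odd vertex has exactly two even neighbors. It is their midpoint, and the three have different colors. Thus the odd vertices of color $\gamma$ are the edge midpoints of a honeycomb lattice $\mathcal H_\gamma$, whose vertices are the even vertices of the other two colors.

The \emph{contacts} of a wire of color $\gamma$ are the odd vertices of color $\gamma$ within distance one of it. The lattice $\mathcal H_\gamma$ is connected and periodic. Hence there is an absolute constant $R_0$ such that any two contacts of a wire are joined in $\mathcal H_\gamma$ by a path of length $O(d)$ that stays within distance $R_0$ of the wire. Fix $L>2R_0+4$.

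We \emph{lock} every vertex of $\mathcal H_\gamma$ that is within distance $R_0$ of a wire of color $\gamma$. Two odd vertices of the same color are \emph{linked} if they are neighbors of the same locked vertex. Then:
\begin{itemize}
\item[(W1)] two contacts of the same wire are joined by a chain of $O(d)$ links;
\item[(W2)] contacts of different wires are not joined by any chain of links.
\end{itemize}
Property (W1) holds by the choice of $R_0$.

For (W2), take a shortest chain between two contacts of color $\gamma$. It is a path in $\mathcal H_\gamma$ whose intermediate edges have two locked endpoints. Consider such an edge. Either one endpoint was locked by a wire of color $\gamma$, or the endpoints were locked by two wires of the other two colors. In the second case every point of the edge is within distance $R_0+2$ of two wires that share no segment, and hence within the same distance of $L\mathbb Z^2$. So the path stays within distance $R_0+2$ of the union of $L\mathbb Z^2$ and the wires of color $\gamma$. The components of this union are single wires and single points, at mutual distance at least $L$. The path cannot pass from one to another.

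We also record that $Rq$ vanishes on the six triangles around a vertex if and only if $q$ is constant on each of its two color classes of neighbors and its own value is minus the sum of these two constants.

\step{3} We define $f$. Let $v_1,\dots,v_{2m}$ be the endpoints of the wires of color $2$ in row $i$. We list them counterclockwise, so that $v_{2k-1}$ and $v_{2k}$ belong to the same wire. Set
\[
T_k=\begin{cases}\{v_k+e_1,\ v_k+e_2,\ v_k+e_1+e_2\},&k\text{ odd},\\ \{v_k-e_1,\ v_k-e_2,\ v_k-e_1-e_2\},&k\text{ even}.\end{cases}
\]
Then $\sigma_{T_k}=(-1)^k$. The vertices of $T_k$ are odd, and they are contacts of the three wires through $v_k$.

Suppose that $q$ is constant on the contacts of each wire, with value $\xi_k$ on the $k$th vertical wire. Then
\begin{equation}\label{eq:loop}
\sum_{k=1}^{2m}(Rq)_{T_k}=-\sum_{l=1}^dG_{il}\,(\xi_{2l-1}-\xi_{2l}).
\end{equation}
Indeed, each wire of color $1$ or $2$ occurs twice on the left, with opposite signs. The vertical wires are met from left to right on the lower side of the rectangle, and from right to left on the upper side.

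Let $\beta=1/(12d)$. In row $i$ we set $f=-\beta c_i$ on $T_1$ and $f=0$ on $T_2,\dots,T_{2m}$. We set $f=0$ on all triangles with a locked vertex, and $f=-1/2$ on the rest of $\Omega$.

\step{4} We prove (i). Let $x\in[-1,1]^d$ satisfy $Gx\le c$. Give the vertical wires the values $\xi_{2l-1}=\beta x_l$ and $\xi_{2l}=0$. In each row, give the wire from $v_1$ to $v_2$ the value $0$. Then go around the rectangle and choose the next values so that the three values at each of $v_2,\dots,v_{2m}$ add up to zero. All values have modulus at most $d\beta$.

By (W2), we may let $q$ take the value of a wire at its contacts and at every vertex joined to them by links. Set $q=0$ at the other odd vertices and at the unlocked even vertices. At a locked vertex, choose $q$ so that $Rq$ vanishes around it. Then $|q|\le2d\beta$ and $|Rq|\le1/2$.

Let $z=Rq-f$. It vanishes around locked vertices and on $T_2,\dots,T_{2m}$. By \eqref{eq:loop}, its value on $T_1$ is $\beta(c-Gx)_i\in[0,1]$. Elsewhere it equals $Rq+1/2\in[0,1]$. Hence $z\in\Zad$. Since $q$ vanishes near the boundaries of the boards, \eqref{eq:invisible} gives $\bS_\T(f+z)=0$. Thus $j(z)\le\alpha/2$.

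\step{5} We prove (ii), using only $z\ge0$. Put $g=f+z$, and let $\rho$ and $q$ be given by Lemma~\ref{lem:stream} on one board. Around a locked vertex, the six values of $g$ are nonnegative and their sum is at most $\rho$. So $|Rq|\le10\rho$ there, and the values of $q$ at linked vertices differ by at most $20\rho$. By (W1), $q$ is constant up to $O(d\rho)$ on the contacts of each wire.

Let $\xi_k$ be the value of $q$ at one contact of the $k$th vertical wire, and set $x_l=(\xi_{2l-1}-\xi_{2l})/\beta$. Then \eqref{eq:loop} holds up to $O(d^2\rho)$. Its left-hand side is at least $-\beta c_i-O(d\rho)$, because $g\ge f$. Therefore $\viol(x)\lesssim d^3\rho$.

A board has $O(d^2)$ vertices. The Cauchy--Schwarz inequality and \eqref{eq:visible} give
\[
\sum_{m=1}^M\viol(x^m)^2\lesssim d^8\sum_v(Bg)_v^2\lesssim d^8Nh^{-4s}j(z).
\]
Since $N\simeq Md^2$, this is \eqref{eq:decode}.
\end{proof}

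\subsection{Consequences}
Fix $s\in(0,1)$ and $\delta>0$. For each uniform refinement of $\T_0$, fix any $\alpha\in[0,h^{4s+\delta}]$. Let $\mathrm{OC}_\delta$ be the task of computing an $\eps$-solution with $\eps^2=h^{4s+\delta}$, given the refinement and $f\in\W$ with $|f|\le1$. If the encoded systems are solvable, such a solution has $j(z)\le\frac32h^{4s+\delta}$. The right-hand side of \eqref{eq:decode} is then $O(d^{10}M^{-\delta/2})$.

\begin{corollary}[dense linear programs]\label{cor:LP}
Suppose that $\mathrm{OC}_\delta$ can be solved in $N\,\mathrm{polylog}\,N$ operations. Let $\eta\in(0,1)$, and let $M\ge C(d^5/\eta)^{4/\delta}$ be a perfect square, with $C=C(\delta)$ large. Then any $M$ solvable systems of size $d$ can be solved to violation $\eta$ in $d^2\,\mathrm{polylog}(Md)$ operations per system.

If instead \eqref{eq:discrete} with $\alpha=0$ can be solved in $N\,\mathrm{polylog}(N/\eps)$ operations for every $\eps$, then a single solvable system can be solved in $d^2\,\mathrm{polylog}(d/\eta)$ operations.
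\end{corollary}
\begin{proof}
Distribute the unsolved systems as evenly as possible over the $M$ boards, with repetitions. By \eqref{eq:decode}, at most a quarter of the boards return a violation larger than $\eta$. So at least half of these systems are solved, and $O(\log M)$ rounds suffice. For the second claim take $M=1$ and $\eps\simeq\eta d^{-5}h^{2s}$.
\end{proof}

The conclusion includes dense systems of linear equations. The fastest high accuracy algorithms that we know for these problems run at the speed of matrix multiplication \cite{CLS}.

The classical reduction of \cite{DLR} can require exponentially small violations, which \eqref{eq:decode} does not provide. We use instead a theorem of Goldwasser, Kalai and Rothblum \cite{GKR}: \emph{every language in P has a public-coin interactive proof whose verifier runs in logarithmic space and polynomial time.} The best prover makes the verifier accept with probability at least $2/3$ on inputs in the language, and at most $1/3$ on the others.

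\begin{corollary}[P-hardness]\label{cor:P}
Every language in P reduces to $\mathrm{OC}_\delta$ in polylogarithmic parallel time with polynomially many processors.
\end{corollary}
\begin{proof}
Fix an input. The configurations of the verifier, with a clock, form an acyclic graph of polynomial size and depth $D$. The optimal acceptance probability is the maximum over the successors at a move of the prover, and their average at a coin toss.

Introduce a variable $x_\nu$ for each configuration. Impose $x_\nu\ge1$ if $\nu$ accepts and $x_\nu\ge0$ if it rejects. At a coin toss with distinct successors $\nu',\nu''$, impose $x_\nu+x_\nu^*\ge x_{\nu'}+x_{\nu''}$ and $x_\nu\ge x^*_\nu$, with a new variable $x_\nu^*$. At every other move, impose $x_\nu\ge x_{\nu'}$ for each successor. Finally, impose $x_{\rm start}\le1/3$.

If the input is not in the language, the acceptance probabilities solve this system. If a vector has violation $\eta$, backward induction bounds the acceptance probability by $1/3+(D+2)\eta$. So for an input in the language, every vector has violation at least $1/(3D+6)$. Place the system on all $M$ boards, with $M$ a sufficiently large power of its size. Then the input is outside the language exactly when some $x^m$ has violation smaller than $1/(3D+6)$.
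\end{proof}

Linear systems can be solved in polylogarithmic parallel time \cite{Csanky}. Corollary~\ref{cor:P} therefore applies to every method whose steps consist of linear solves, inner products and pointwise operations. If such a method solved $\mathrm{OC}_\delta$ in polylogarithmically many steps, all of P could be solved in polylogarithmic parallel time.

\begin{remark}[smooth data]\rm
Step 5 uses only the lower bound on $z$. So $f$ may be multiplied by any $\vartheta\in(0,1]$, provided that $\eps$ is multiplied by $\vartheta$ too. We may also replace the indicator of each triangle by a smooth bump with the same moments up to order one, which leaves the load vector unchanged. With $\vartheta\simeq h^k$, both corollaries hold for data with $\|f\|_{C^k}\le1$. The range of $\alpha$ is unchanged, and $\log(1/\eps)$ increases by $O(\log N)$.
\end{remark}

\section{The fully discrete problem above the threshold}\label{sec:above}
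We return to the general setting of section~\ref{sec:notation}. Replacing $\alpha$ by $\alpha+\eps^2$ changes $j$ on $\Zad$ by an amount between $0$ and $\eps^2/2$. We make this replacement. From now on $\alpha>0$ and $\kappa=1+h^{4s}/\alpha$, and it suffices to reach the accuracy $\eps^2/2$ in the cost.

\subsection{A descent step with copies of the control}
Let $\mathcal Y$ be a finite set and $\pi:\mathcal Y\to\T$ a map. Let $\theta_\nu>0$ be weights that add up to one on each set $\pi^{-1}(T)$. The copying and averaging maps are
\begin{equation}\label{eq:CM}
(\mathsf Ce)_\nu=e_{\pi\nu},\qquad(\mathsf My)_T=\sum_{\pi\nu=T}\theta_\nu y_\nu .
\end{equation}
Both preserve pointwise bounds, and $\mathsf{MC}$ is the identity. We look for a quadratic form $\cQ$ on $\R^{\mathcal Y}$, possibly random, and a constant $C_0\ge1$ such that
\begin{equation}\label{eq:model}
\|\bS_\T\mathsf My\|^2\le\cQ(y),\qquad\mathbb E\,\cQ(\mathsf Ce)\le C_0\big(\|\bS_\T e\|^2+h^{4s}\|e\|^2\big)
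\end{equation}
for all $y\in\R^{\mathcal Y}$ and $e\in\W$. Given $z\in\Zad$, we then minimize
\begin{equation}\label{eq:inner}
m(y)=(j'(z),\mathsf My)+\frac12\cQ(y)+\frac\alpha2\sum_\nu\theta_\nu|\pi\nu|\,y_\nu^2
\quad\text{subject to } a\le z_{\pi\nu}+y_\nu\le b .
\end{equation}
The gradient $j'(z)\in\W$ requires one state solve and one adjoint solve.

\begin{lemma}[descent]\label{lem:descent}
Assume \eqref{eq:model}. If $y$ is feasible and $m(y)\le\min m+\zeta$, then $z^+=z+\mathsf My$ belongs to $\Zad$ and
\[
\mathbb E\,j(z^+)-\bar j\le\Big(1-\frac1{C_0\kappa}\Big)\big(j(z)-\bar j\big)+\zeta .
\]
\end{lemma}
\begin{proof}
Each $z_T^+$ is an average of numbers in $[a,b]$. The first inequality in \eqref{eq:model} and Jensen's inequality give $j(z^+)-j(z)\le m(y)$. Let $e=\bar z-z$ and $t=1/(C_0\kappa)$. The vector $t\mathsf Ce$ is feasible, and
\[
\mathbb E\,m(t\mathsf Ce)\le t(j'(z),e)+\frac{t^2}2C_0\kappa\big(\|\bS_\T e\|^2+\alpha\|e\|^2\big)=t\big(\bar j-j(z)\big).
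\]
The two bounds give the claim.
\end{proof}

An error $\zeta'$ in the $L^2$-norm of the gradient adds at most $4\zeta'$ to $\zeta$. Thus $O(\kappa\log(1/\eps))$ steps suffice if $\zeta$ and $\zeta'$ are small multiples of $\eps^2/\kappa$. It remains to find forms $\cQ$ for which \eqref{eq:inner} is easy.

\subsection{A tree representation}
Let $I$ be a finite set, with weights $\mu_i>0$ and points $x_i\in[0,1]^n$. Assume that the points are at least $\delta_0\in(0,1/2]$ apart in the maximum norm. We equip $\R^I$ with $\langle v,w\rangle=\sum\mu_iv_iw_i$ and the norm $|v|=\langle v,v\rangle^{1/2}$. A function $\chi$ on $\R^n$ acts by multiplication with $\chi(x_i)$. For $E\subset I$, we denote by $A_E$ the compression of an operator $A$ to the vectors supported in $E$.

\begin{definition}[admissible operator]\label{def:adm}
A self-adjoint operator $A$ on $\R^I$ is admissible with constant $\Lambda\ge1$ if, for all $v$ and all $H,\ell\in(0,1]$:
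\begin{itemize}
\item[(A1)] $|v|^2\le\Lambda\langle Av,v\rangle$.
\item[(A2)] $|v-\Pi_Hv|^2\le\Lambda H^{2s}\langle Av,v\rangle$. Here $\Pi_H$ is the orthogonal projection onto the vectors that are constant on each half-open cube of the grid of side $H$.
\item[(A3)] If $\chi\in C^2(\R^n)$ and $|D^k\chi|\le\ell^{-k}$ for $k=0,1,2$, then
\[
|[A,\chi]v|^2\le\Lambda\ell^{-2s}\big(\langle Av,v\rangle+\ell^{-2s}|v|^2\big).
\]
\end{itemize}
\end{definition}

\begin{proposition}[tree representation]\label{prop:tree}
Let $A$ be admissible. There are a binary tree of depth $K\lesssim\log(1/\delta_0)$ with a set $\mathcal Y$ of at most $3\,\#I$ leaves, maps $\mathsf C,\mathsf M$ as in \eqref{eq:CM} with $I$ in place of $\T$, and a form $\cQ=\sum_\nu\cQ_\nu$ with the following properties. For each node $\nu$, the form $\cQ_\nu$ is a sum of at most $r\lesssim K^{9n/s}$ squares of linear forms in the variables at the leaves below $\nu$. Moreover,
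\begin{equation}\label{eq:tree}
|A^{-1}\mathsf My|^2\le2\cQ(y),\qquad\cQ(\mathsf Ce)\le2|A^{-1}e|^2,\qquad\cQ(y)\lesssim K\sum_{\nu\in\mathcal Y}\theta_\nu\mu_{\pi\nu}y_\nu^2 .
\end{equation}
Suppose that every $A_E$ can be applied in $W\,\#E$ operations and parallel time $W$. Then these objects can be computed in $O(WK^p\,\#I)$ operations and parallel time $O(WK^p)$. A system with $A$ can be solved to relative residual $\tau\le1/2$ at $O(\log(1/\tau))$ times that cost. The constants depend on $n$, $s$ and $\Lambda$.
\end{proposition}
\begin{proof}
We proceed in five steps.

\step{1} We build the tree. Let $K$ be the smallest multiple of $n$ with $(2/3)^{K/n}<\delta_0$, and set $L_k=(2/3)^{\lfloor k/n\rfloor}$. Each node $\nu$ carries a box and a set $E_\nu\subset I$ whose points lie in that box. The root carries $[0,1]^n$ and $I$. We split the coordinates cyclically. At depth $k$, the side to be split has length $L_k$ and no side is longer.

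Divide the middle third of that side into $K$ open slabs. Choose one that contains at most $\#E_\nu/K$ points of $E_\nu$. Let $\vartheta$ be a smooth function of the split coordinate that rises from $0$ to $\pi/2$ across the slab. Put $\chi_0=\cos\vartheta$ and $\chi_1=\sin\vartheta$. These functions satisfy the hypothesis of (A3) with $\ell_k=cL_k/K$.

The children $\nu0$ and $\nu1$ carry the lower and the upper two thirds of the box, and the sets $E_{\nu\iota}=\{i\in E_\nu:\chi_\iota(x_i)\ne0\}$. We discard empty nodes. The total size of the sets grows by at most a factor $1+1/K$ per level, and hence by less than $3$ in any subtree. Each leaf $\nu$ carries a single index $\pi\nu$.

Let $c_\nu$ be the product of the cutoffs on the path from the root to $\nu$. For a leaf set $\theta_\nu=c_\nu(x_{\pi\nu})^2$. Since $\chi_0^2+\chi_1^2=1$, these weights add up to one over each index. Finally, put
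\[
\eta=\frac1{10K},\qquad\lambda_0=0,\qquad\lambda_{k+1}=2\Lambda\eta^{-2}\ell_k^{-2s},
\]
and, for $\nu$ at depth $k$,
\[
B_\nu=A_{E_\nu}+\lambda_k,\qquad B_\nu'=A_{E_\nu}+\lambda_{k+1}.
\]

\step{2} We show that, for $e\in\R^{E_\nu}$ and $e_\iota\in\R^{E_{\nu\iota}}$,
\begin{equation}\label{eq:split}
\begin{aligned}
\sum_\iota|B_{\nu\iota}^{-1}\chi_\iota e|^2&\le(1+\eta)^2\,|(B_\nu')^{-1}e|^2,\\
\Big|(B_\nu')^{-1}\sum_\iota\chi_\iota e_\iota\Big|^2&\le(1+\eta)^2\sum_\iota|B_{\nu\iota}^{-1}e_\iota|^2 .
\end{aligned}
\end{equation}
For any $E\subset I$ and $v\in\R^E$, property (A3) gives
\begin{equation}\label{eq:comm}
|[A,\chi_\iota]v|^2\le\Lambda\ell_k^{-2s}\langle(A_E+\lambda_{k+1})v,v\rangle\le\tfrac12\eta^2|(A_E+\lambda_{k+1})v|^2 .
\end{equation}
Let $\widehat B=B_{\nu0}\oplus B_{\nu1}$, and let $U$ be the isometry $Ue=(\chi_0e,\chi_1e)$. The two blocks of $Z=\widehat BU-UB_\nu'$ are submatrices of $[A,\chi_0]$ and $[A,\chi_1]$, and these commutators are skew-adjoint. So \eqref{eq:comm} shows that $Z(B'_\nu)^{-1}$ and $Z^*\widehat B^{-1}$ have norm at most $\eta$. Consequently
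\[
\widehat B^{-1}UB'_\nu=U-\widehat B^{-1}Z\qquad\text{and}\qquad\widehat BU(B_\nu')^{-1}=U+Z(B_\nu')^{-1}
\]
have norm at most $1+\eta$. The first operator and the adjoint of the second give \eqref{eq:split}.

\step{3} We construct a nonnegative form $q_\nu$ on $\R^{E_\nu}$, of rank at most $r$, such that
\begin{equation}\label{eq:lowrank}
(1-\eta)|B_\nu^{-1}e|^2\le|(B'_\nu)^{-1}e|^2+q_\nu(e)\le(1+\eta)|B_\nu^{-1}e|^2 .
\end{equation}
Set $w=(B_\nu')^{-1}e$, $D=(\lambda_{k+1}-\lambda_k)B_\nu^{-1}$ and $F=2D+D^2$. Then
\[
|B_\nu^{-1}e|^2=|w+Dw|^2=|w|^2+\langle Fw,w\rangle .
\]
We have $0\le D\le\Gamma$, where $\Gamma=\Lambda\lambda_1$ and $2\le\Gamma\lesssim K^4$. At the root this follows from (A1), and elsewhere from $\lambda_{k+1}\le\frac94\lambda_k$.

Let $\Pi$ be the orthogonal projection of $\R^{E_\nu}$ onto the vectors that are constant on the part of $E_\nu$ in each grid cube of side $H$. By (A2),
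\[
|(1-\Pi)Dw|^2\le\Lambda H^{2s}\langle B_\nu Dw,Dw\rangle\le\Lambda H^{2s}\lambda_{k+1}\Gamma|w|^2 .
\]
Hence $F-\Pi F\Pi=(1-\Pi)F+\Pi F(1-\Pi)$ has norm at most $4\Gamma(\Lambda H^{2s}\lambda_{k+1}\Gamma)^{1/2}$. Choose $H$ so that this number equals $\eta/2$. Then $q_\nu(e)=\langle F\Pi w,\Pi w\rangle$ satisfies \eqref{eq:lowrank}, even with $\eta/2$. Since $(L_k/H)^{2s}\lesssim K^{18}$, its rank is $O(K^{9n/s})$. At a leaf we set $q_\nu(e)=|B_\nu^{-1}e|^2$.

\step{4} Given $y$, put $e_\nu=c_\nu y_\nu$ at the leaves and $e_\nu=\sum_\iota\chi_\iota e_{\nu\iota}$ at the other nodes. Define $\cQ_\nu(y)=q_\nu(e_\nu)$. At the root, $e_\nu=\mathsf My$. Induction with \eqref{eq:lowrank} and the second inequality in \eqref{eq:split} gives
\[
|A^{-1}\mathsf My|^2\le\big((1+\eta)^2/(1-\eta)\big)^K\cQ(y)\le2\cQ(y).
\]
If $y=\mathsf Ce$, then $e_\nu=c_\nu e$, and so $e_{\nu\iota}=\chi_\iota e_\nu$. The first inequality in \eqref{eq:split} now gives
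\[
\cQ(\mathsf Ce)\le(1+\eta)^{3K}|A^{-1}e|^2\le2|A^{-1}e|^2 .
\]
The last bound in \eqref{eq:tree} follows from $q_\nu(e)\le2\Lambda^2|e|^2$ and $|e_\nu|^2\le\sum_\iota|e_{\nu\iota}|^2$.

\step{5} We compute the forms from the leaves to the root. Suppose that those strictly below $\nu$ are known. Pass $e\in\R^{E_\nu}$ down the subtree by multiplying with the cutoffs, and add the values of these forms. This defines $\langle P_\nu e,e\rangle$ for an operator $P_\nu$ that can be applied in $O(rK\,\#E_\nu)$ operations. The two inductions of Step 4 give
\[
\tfrac12(B_\nu')^{-2}\le P_\nu\le2(B'_\nu)^{-2}.
\]
For $B\in\{B_\nu,B_\nu'\}$, the spectrum of $BP_\nu B$ therefore lies in $[\frac12(1+\Gamma)^{-2},2]$. The iteration $x\leftarrow x+\frac12P_\nu B(g-Bx)$ solves $Bx=g$ to relative residual $\tau$ in $O(\Gamma^2\log(1/\tau))$ steps. At the root this is the solver for $A$.

Let $g_l$ be the normalized indicator vectors that span the range of $\Pi$. Then
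\[
q_\nu(e)=\sum_{l,l'}\langle Fg_l,g_{l'}\rangle\,\langle e,(B_\nu')^{-1}g_l\rangle\,\langle e,(B_\nu')^{-1}g_{l'}\rangle ,
\]
so $2r$ solves determine $q_\nu$. Residuals of size $\tau$ change each linear factor by at most $\tau|w|$, and each matrix entry by $O(\Gamma^2\tau)$. We symmetrize the computed matrix, add $O(r\Gamma^2\tau)$ times the identity to make it positive, and factor it. The total change in $q_\nu(e)$ is $O(r\Gamma^2\tau)|w|^2$. With $\tau\simeq\eta/(r\Gamma^2)$ small enough, the computed form satisfies \eqref{eq:lowrank}. The nodes of one level are treated independently, and summing over the levels gives the stated costs.
\end{proof}

\subsection{The finite element operator is admissible}
Cutoff functions do not preserve the kernel of $\bS_\T$ in $\W$, which is the kernel used in section~\ref{sec:below}. We therefore add the element values as unknowns. This is where the term $h^{4s}\|e\|^2$ in \eqref{eq:model} comes from.

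Let $I$ consist of the interior vertices, with weights $\mu_i=\int\varphi_i$, and of the elements, with points $x_T$ and weights $|T|$. A vector $\mathbf v\in\R^I$ is a pair $(v,q)\in\V\times\W$, and $|\mathbf v|^2\simeq\|v\|^2+\|q\|^2$. Set $\partial_T\mathbf v=q_T-v(x_T)$ and
\begin{equation}\label{eq:extended}
\langle A\mathbf v,\mathbf w\rangle=\cA(v,w)+\sum_T|T|\,h_T^{-2s}\,\partial_T\mathbf v\,\partial_T\mathbf w .
\end{equation}
Testing with the two components separately shows that $A^{-1}(0,e)=(v,q)$, where $v=\bS_\T e$ and $q_T=v(x_T)+h_T^{2s}e_T$. Thus
\begin{equation}\label{eq:equiv}
\|\bS_\T e\|^2\lesssim|A^{-1}(0,e)|^2\lesssim\|\bS_\T e\|^2+h^{4s}\|e\|^2 .
\end{equation}
Likewise, the first component of $A^{-1}(g,0)$ solves the discrete state equation with load vector $(\mu_ig_i)$.

\begin{proposition}[admissibility]\label{prop:adm}
The operator \eqref{eq:extended} is admissible, with $\Lambda\lesssim1$ and $\delta_0\simeq\underline h$.
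\end{proposition}
\begin{proof}
Property (A1) follows from the Poincar\'e inequality.

\step{1} We prove (A2). Every point $x_i$, $i\in I$, is at distance $\gtrsim h_i$ from the others. For barycenters this follows from shape regularity. For vertices it holds because $\varphi_i\le1/2$ at the other points.

A cube $Q$ of side $H$ that contains only one point contributes nothing to (A2). If it contains two or more, they all have $h_i\lesssim H$, and their elements and patches lie in a fixed dilate $Q^*$. Let $c$ be the mean of $v$ over $Q^*$. Then
\begin{align*}
\sum_{x_i\in Q}\mu_i(\mathbf v_i-c)^2&\lesssim\|v-c\|_{L^2(Q^*)}^2+\sum_{x_T\in Q}|T|(\partial_T\mathbf v)^2\\
&\lesssim H^{2s}\Big(|v|_{H^s(Q^*)}^2+\sum_{x_T\in Q}|T|h_T^{-2s}(\partial_T\mathbf v)^2\Big).
\end{align*}
The cubes $Q^*$ have bounded overlap, and (A2) follows.

\step{2} For (A3) it suffices to show that
\[
|\langle[A,\chi]\mathbf v,\mathbf w\rangle|\lesssim X|\mathbf w|,\qquad X=\ell^{-s}\langle A\mathbf v,\mathbf v\rangle^{1/2}+\ell^{-2s}|\mathbf v| .
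\]
Let $\varrho_v$ be $\chi v$ minus its nodal interpolant. Set $m_T=\min\{h_T,\ell\}$ and
\[
g_T=\ell^{-2s}\|v\|_{L^\infty(T)}+\ell^{-s}h_T^{1-s}\|\nabla v\|_{L^\infty(T)} .
\]
Scaling gives $h_T^{1-s}\|\nabla v\|_{L^2(T)}\lesssim|v|_{H^s(T)}$, so $\|g\|\lesssim X$. On $T$, the function $\varrho_w$ does not change when a constant is subtracted from $\chi$. Hence
\begin{equation}\label{eq:super1}
\|\varrho_w\|_{L^\infty(T)}+m_T\|\nabla\varrho_w\|_{L^\infty(T)}\lesssim\frac{m_T}\ell\|w\|_{L^\infty(T)} .
\end{equation}
Moreover,
\begin{equation}\label{eq:super2}
\|\varrho_v\|_{L^\infty(T)}+m_T\|\nabla\varrho_v\|_{L^\infty(T)}\lesssim m_T^{2s}g_T .
\end{equation}
If $h_T>\ell$, this is contained in \eqref{eq:super1}. Otherwise the left-hand side is $\lesssim h_T^2\|D^2(\chi v)\|_{L^\infty(T)}$, and we use $D^2v=0$.

Since $\partial_T(\chi\mathbf v)=\chi(x_T)\partial_T\mathbf v+\varrho_v(x_T)$, we have
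\begin{multline*}
\langle[A,\chi]\mathbf v,\mathbf w\rangle=\big[\cA(\chi v,w)-\cA(v,\chi w)\big]+\cA(v,\varrho_w)-\cA(\varrho_v,w)\\
+\sum_T|T|h_T^{-2s}\big[\varrho_v(x_T)\partial_T\mathbf w-\varrho_w(x_T)\partial_T\mathbf v\big]=:\mathrm I+\mathrm{II}-\mathrm{III}+\mathrm{IV}.
\end{multline*}

\step{3} The product rule for $(-\Delta)^s$ gives
\[
\mathrm I=(v(-\Delta)^s\chi,w)-C(n,s)\iint w(x)\frac{(\chi(x)-\chi(y))(v(x)-v(y))}{|x-y|^{n+2s}}\,dx\,dy .
\]
Both $|(-\Delta)^s\chi(x)|$ and $\int(\chi(x)-\chi(y))^2|x-y|^{-n-2s}dy$ are $\lesssim\ell^{-2s}$. So $|\mathrm I|\lesssim X\|w\|$.

By \eqref{eq:interp} and \eqref{eq:super1}, $\|\varrho_w\|_s\lesssim\ell^{-s}\|w\|$, which bounds $\mathrm{II}$. The term $\mathrm{IV}$ is bounded by means of
\[
h_T^{-2s}|\varrho_v(x_T)|\lesssim g_T,\qquad h_T^{-s}|\varrho_w(x_T)|\lesssim\ell^{-s}\|w\|_{L^\infty(T)} .
\]

\step{4} To bound $\mathrm{III}$, write $\varrho_v=\sum_i\varrho_i$ with $\varrho_i=\varphi_i\varrho_v$, summing over all vertices. Each $\varrho_i$ is Lipschitz on $\R^n$, because $\varrho_v$ vanishes on $\partial\Omega$. Let $g_i$ and $m_i$ be the largest values of $g_T$ and $m_T$ in $\omega_i$. Let $w^*$ be the Hardy--Littlewood maximal function of $\sum_k|w(x_k)|\varphi_k$.

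If $\omega_k$ meets $\omega_i$, take $t=\min\{1,2s\}$. By \eqref{eq:interp} and \eqref{eq:super2},
\[
|\cA(\varrho_i,\varphi_k)|\le\|\varrho_i\|_{2s-t}\|\varphi_k\|_t\lesssim h_i^{n/2}m_i^tg_i\cdot h_i^{n/2-t}\lesssim h_i^ng_i .
\]
There are $O(1)$ such $k$, and for them $|w(x_k)|\lesssim w^*$ on $\omega_i$.

The other patches are at distance $\gtrsim h_i$ from $\omega_i$, by \eqref{eq:dist}. Summing the kernel over dyadic annuli bounds their total contribution by $C\int|\varrho_i|h_i^{-2s}w^*$. Altogether, $|\cA(\varrho_i,w)|\lesssim g_i\int_{\omega_i}w^*$. The maximal inequality now gives $|\mathrm{III}|\lesssim\|g\|\,\|w\|\lesssim X\|w\|$.
\end{proof}

\subsection{Solvers for all orders}
We use the following result of Dong, Lee and Ye \cite[Theorem 1.3]{DLY}.

\begin{proposition}[programs of small treewidth]\label{prop:DLY}
Consider the minimization of $c^\top x$ subject to $Ex=e$ and $x\in\mathcal K=\prod_i\mathcal K_i\subset\R^m$. Assume that $E$ has full row rank, and that the sets $\mathcal K_i$ are convex, have bounded dimension, and admit a constant time membership test. Let $\mathcal K$ have diameter $R$ and contain a ball of radius $\varrho$ around a given feasible point. Join two rows of $E$ when they involve the same block, and suppose that a tree decomposition of width $\omega$ of this graph is given.

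Then, for $\tau\in(0,1/2]$, a feasible point whose value is within $\tau\|c\|_2R$ of the minimum can be found in expected time $m\omega^2\log(R/\varrho)\log(R/(\varrho\tau))$, up to polylogarithmic factors.
\end{proposition}

\begin{theorem}[solvers for $s\in(0,1)$]\label{thm:all}
Let $n\ge1$ and $s\in(0,1)$, and let the data, the mesh and the model of computation be as in section~\ref{sec:notation}. With $\kappa$ and $\cL$ as in \eqref{eq:kappa}, an $\eps$-solution of \eqref{eq:discrete} can be computed
\begin{itemize}
\item[(i)] by a randomized algorithm, in $O(\kappa N\cL^p)$ expected operations;
\item[(ii)] by a deterministic algorithm, in parallel time $O(\kappa\cL^p)$ with $\exp(O(\cL^p))$ processors.
\end{itemize}
In particular, $\kappa\le2$ whenever $\alpha+\eps^2\ge h^{4s}$.
\end{theorem}
\begin{proof}
We proceed in three steps.

\step{1} Replace the stiffness matrix by the one of Lemma~\ref{lem:panel}, with $\tau$ so small that $A$ changes by at most $c\eps^2$ in norm. For small $c$ this preserves admissibility and \eqref{eq:equiv}, and changes $j$ on $\Zad$ by at most $\eps^2/8$.

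Apply Proposition~\ref{prop:tree}, and set the variables at the leaves that carry vertices to zero. By \eqref{eq:tree} and \eqref{eq:equiv}, a fixed multiple of $\cQ$ satisfies \eqref{eq:model} with $C_0\lesssim1$. The same proposition provides the state and adjoint solves. By Lemma~\ref{lem:descent}, it remains to solve $O(\kappa\cL)$ problems \eqref{eq:inner} to an accuracy $\zeta$ with $\log(1/\zeta)\lesssim\cL$.

After an affine change of each variable, \eqref{eq:inner} becomes, up to a constant,
\begin{equation}\label{eq:normal}
\min_{y\in[-1,1]^{\mathcal Y}}\ c^\top y+\sum_l\gamma_l\,(w_l^\top y)^2,\qquad\gamma_l>0,\quad\|w_l\|_1=1 .
\end{equation}
Each $w_l$ is attached to a node and is supported on the leaves below that node. At most $\omega=(r+1)(K+1)\lesssim\cL^p$ of them are attached to any path from the root. By the last bound in \eqref{eq:tree}, the objective is $O(\cL)$ on the cube. Hence so are $\|c\|_1$ and every $\gamma_l$.

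\step{2} To prove (i), introduce blocks $(\xi_l,t_l)$ with $\xi_l^2\le t_l\le2$ and the equations $\xi_l=w_l^\top y$. Then minimize $c^\top y+\sum\gamma_lt_l$. The equations have full row rank. The point $y=0$, $\xi=0$, $t=1$ is feasible, and we may take $\varrho=1/2$.

Two equations share a block only if one of their nodes is an ancestor of the other, or the nodes coincide. Assign to each node the equations attached to it and to its ancestors. This is a tree decomposition of width at most $\omega$. There are $O(N\cL^p)$ variables, and Proposition~\ref{prop:DLY} gives (i).

\step{3} To prove (ii), restrict the variables in \eqref{eq:normal} to multiples of $1/J$, for an integer $J$. Round the entries of each $w_l$ toward zero to such multiples. The resulting error is at most $\zeta$ for some $J$ with $\log J\lesssim\cL$.

The leaves below a node influence the rest of the objective only through their contributions to the forms attached to the proper ancestors of that node. There are at most $\omega$ such forms, so these contributions take at most $(2J^2+1)^\omega$ joint values. For each value we tabulate the least possible sum of the terms that belong to the subtree. The table of a node is obtained by a parallel minimum over pairs of entries from the tables of its children. One pass up the tree and one pass down give a minimizer.
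\end{proof}

\begin{remark}[nodal controls]\rm
Suppose that the control is instead a vector of values at the interior vertices, with mass lumping in its load and in its norm. The proof of Proposition~\ref{prop:adm}, without the element unknowns, shows that $\langle Av,w\rangle=\cA(v,w)$ defines an admissible operator. The linear part of the control-to-state map is then $A^{-1}$. Thus \eqref{eq:model} holds without the term $h^{4s}\|e\|^2$, and Theorem~\ref{thm:all} holds with $\kappa=1$ for all $\alpha\in[0,1]$. The threshold is caused by the piecewise constant discretization.
\end{remark}

\subsection{An explicit solver for $s\in(0,\frac12)$}
For $s<1/2$ no copies are needed, and one number per cube suffices. We use the regularity theorem of Borthagaray and Nochetto \cite{BN}: on a bounded Lipschitz domain, $\bS$ maps $B^{1/2-s}_{2,1}(\Omega)$ boundedly into $B^{s+1/2}_{2,\infty}(\R^n)$. Real interpolation with the energy estimate, with parameter $2s$, gives the first of the bounds
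\begin{equation}\label{eq:shift}
\|\bS g\|_{2s}\lesssim\|g\|,\qquad\|(\bS-\bS_\T)g\|\lesssim h^{2s}\|g\| .
\end{equation}
The second follows from the first by C\'ea's lemma and duality.

Shift the dyadic grid by a vector drawn uniformly from $[0,1)^n$. We use its half-open cubes of side $\ell_k=2^{-k}$, $0\le k\le K$, where $K$ is now the first level with $\ell_K\le h$. A cube $Q$, of side $\ell_Q$, is \emph{inner} if $\overline Q\subset\Omega$. For $e\in\W$ define
\begin{equation}\label{eq:haar}
\cQ_0(e)=h^{4s}\|e\|^2+\sum_{Q\text{ inner}}\ell_Q^{4s-n}m_Q(e)^2,\qquad m_Q(e)=\sum_{x_T\in Q}|T|e_T .
\end{equation}

\begin{lemma}[random dyadic metric]\label{lem:haar}
Let $s<1/2$. Then $\|\bS_\T e\|^2\lesssim\cQ_0(e)$ for every shift, and $\mathbb E\,\cQ_0(e)\lesssim\|\bS_\T e\|^2+h^{4s}\|e\|^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:shift} it suffices to prove both bounds with $\bS$ in place of $\bS_\T$.

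\step{1} Let $\phi\in\widetilde H^{2s}(\Omega)$. Let $c_Q$ be its mean over $Q$ if $Q$ is inner, and zero otherwise. Let $Q^*\supset3Q$ be a fixed dilate that contains all elements with barycenter in $Q$. If $Q$ is not inner, then $|Q^*\setminus\Omega|\gtrsim|Q|$. So in both cases
\[
\|\phi-c_Q\|^2_{L^2(Q^*)}\lesssim\ell_Q^{-n}\iint_{Q^*\times Q^*}(\phi(x)-\phi(y))^2\,dx\,dy .
\]
Summing a geometric series for each pair $x,y$, we obtain
\begin{equation}\label{eq:osc}
\sum_Q\ell_Q^{-4s}\|\phi-c_Q\|^2_{L^2(Q^*)}\lesssim\|\phi\|_{2s}^2 .
\end{equation}
Let $Q_T$ be the finest cube that contains $x_T$, and let $\widehat Q$ be the parent of $Q$. No cube of level zero is inner, and the children of inner cubes are inner. Therefore
\[
(e,\phi)=\sum_T\int_Te_T(\phi-c_{Q_T})+\sum_{Q\text{ inner}}m_Q(e)(c_Q-c_{\widehat Q}).
\]
The Cauchy--Schwarz inequality and \eqref{eq:osc} give $(e,\phi)\lesssim\cQ_0(e)^{1/2}\|\phi\|_{2s}$. With $\phi=\bS^2e$, the first bound follows from \eqref{eq:shift}.

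\step{2} Let $\psi_k$ be $\ell_k^{-n}$ times the indicator of the centered cube of side $\ell_k$. Let $\Omega_k$ be the set of centers of the closed cubes of that side that lie in $\Omega$. Put $\hat e=\sum_T|T|e_T\delta_{x_T}$. The expectation of the sum in \eqref{eq:haar} equals
\[
\sum_k\ell_k^{4s}\|\psi_k*\hat e\|_{L^2(\Omega_k)}^2 .
\]
Its square root is the supremum of $\int\phi\,d\hat e$ over the functions $\phi=\sum_k\ell_k^{2s}\psi_k*g_k$, where $g_k$ vanishes outside $\Omega_k$ and $\sum\|g_k\|^2\le1$.

Such a $\phi$ vanishes outside $\Omega$. We have $|\mathcal F\psi_k(\xi)|\lesssim\min\{1,(\ell_k|\xi|)^{-1}\}$. Since $0<4s<2$,
\[
\sum_k(\ell_k|\xi|)^{4s}\min\{1,(\ell_k|\xi|)^{-2}\}\lesssim1 .
\]
Thus $\|\phi\|_{2s}\lesssim1$, and $(e,\phi)=\cA(\bS e,\phi)\le\|\bS e\|\,\|\phi\|_{2s}\lesssim\|\bS e\|$.

It remains to compare $\hat e$ with $e$. For $x\in T$, the difference $\psi_k(x_T-y)-\psi_k(x-y)$ is bounded by $\ell_k^{-n}$. It vanishes unless $x-y$ is within distance $h$ of the boundary of the cube, a set of measure $O(h\ell_k^{n-1})$. Young's inequality gives
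\[
\Big|\int\phi\,d\hat e-(e,\phi)\Big|\lesssim\|e\|\sum_kh\,\ell_k^{2s-1}\|g_k\|\lesssim h^{2s}\|e\| .
\]
This proves the second bound.
\end{proof}

\begin{theorem}[solver for $s\in(0,\frac12)$]\label{thm:small}
In the setting of Theorem~\ref{thm:all}, let $s<1/2$. Iterate \eqref{eq:inner} with $\mathcal Y=\T$ and with $\cQ$ a sufficiently large fixed multiple of $\cQ_0$, drawing a new shift at every step. After $O(\kappa\log(1/\eps))$ steps, the iterate is an $\eps$-solution with probability at least $1-\eps$.

Each step consists of one state solve, one adjoint solve and $O(N\log N)$ further operations. Including these solves, the whole method takes $O(\kappa N\cL^p)$ operations and parallel time $O(\kappa\cL^p)$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:descent} and~\ref{lem:haar} bring the expected gap below a small multiple of $\eps^3$ in the stated number of steps. Markov's inequality then gives the first claim. The state and adjoint solves are provided by Lemma~\ref{lem:panel} and Propositions~\ref{prop:tree} and~\ref{prop:adm}. We show how to solve \eqref{eq:inner} exactly.

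Write $\cQ(y)=w_0\|y\|^2+\sum_Qw_Qm_Q(y)^2$, with $w_Q=0$ if $Q$ is not inner. The optimality conditions are $|T|y_T=\Phi_T\big(\sum_{Q\ni x_T}w_Qm_Q(y)\big)$, where
\[
\Phi_T(t)=|T|\,\mathrm{proj}_{[a-z_T,\,b-z_T]}\Big(-\frac{j'(z)_T+t}{\alpha+w_0}\Big).
\]
Each $\Phi_T$ is nonincreasing and piecewise linear, with two break points.

We work from fine to coarse cubes. Let $\Sigma_Q$ be the sum of the functions $\Phi$ of the children of $Q$. The children of a finest cube are the elements with barycenter in it. Define $\Phi_Q$ by
\[
\Phi_Q\big(t-w_Q\Sigma_Q(t)\big)=\Sigma_Q(t).
\]
The map $t\mapsto t-w_Q\Sigma_Q(t)$ is an increasing bijection. So the graph of $\Phi_Q$ is a shear of the graph of $\Sigma_Q$. It is nonincreasing and has no additional break points.

We then work from coarse to fine cubes and solve $t_Q-w_Q\Sigma_Q(t_Q)=t_{\widehat Q}$, with $t_{\widehat Q}=0$ at level zero. Set $y_T=\Phi_T(t_{Q_T})/|T|$. Induction from the finest level gives $m_Q(y)=\Sigma_Q(t_Q)$. Hence $t_Q=t_{\widehat Q}+w_Qm_Q(y)$, and the optimality conditions hold.

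Every level holds at most $2N$ break points. After an initial sort, a level requires only merges of sorted lists and prefix sums. These take $O(N)$ operations and parallel time $O(\log N)$. There are $O(\log N)$ levels, because $Nh^n\gtrsim1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The nearly linear cost observed in \cite{DGO} for one value of $\alpha$ can be achieved for all data and all $s\in(0,1)$ as long as $\alpha\ge h^{4s}$. On uniformly refined planar meshes, any additional power of $h$ leaves room for general linear programs and makes the problem P-hard. For $s<1/2$, the iteration of Theorem~\ref{thm:small} adds little to an existing solver for the state equation.

Several questions remain. The lower bounds are reductions for worst-case data in two dimensions, not unconditional bounds on running time. The exponent $p$ in Theorem~\ref{thm:all} is large, and we have neither analyzed rounding errors nor tested the methods numerically. For $s\ge1/2$ we do not know whether nearly linear work and polylogarithmic parallel time can be achieved by the same algorithm. We also do not know whether the variational discretization of \cite{DGO} has a threshold.

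\end{document}
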